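# The Price of Coherence: Exact Data Requirements of Convex DeePC for Continuous Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giacomelli et al. asked whether shrinkage can make data-enabled predictive control (DeePC) *coherent* with a piecewise affine (PWA) system, that is, make it use only data that match the active mode at every predicted step. They gave negative evidence for two regularizers. We treat all finite convex regularizers with bounded sublevel sets. We assume continuous dynamics on a max-affine partition, noise-free data, one selector for the whole horizon, and a sufficiently large operating set. We provide: (i) a necessary and sufficient rank condition for a coherent regularizer to exist; (ii) the exact minimal number of data columns, attained by a weighted Lasso on designed data; and (iii) its value for a scalar nonlinearity with $S$ pieces and a freely assignable argument. This value is of order $L(S-1)^L$ for horizon $L$, so it is linear for two modes and exponential from three on. Finally, (iv) for scalar Hammerstein systems with $S\ge3$ and bounded data, weighted 1-norm and 2-norm predictors need exponentially many columns merely to reach a small constant error per step, coherently or not.

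## I. Introduction

Data-enabled predictive control [4] predicts by linearly combining recorded trajectories. For linear and affine systems, a rank condition says when this works, and the number of trajectories needed grows linearly with the horizon [5], [6]. For nonlinear systems, it matters which trajectories are combined. Recent schemes therefore select them online [7], [8], weight them by distance [9], or cluster them offline [10]. These works do not determine how much data such a choice requires.

Another option is to leave the choice to a convex regularizer. The plain Lasso need not pick data relevant to the operating point [2], [3]. Giacomelli et al. [1] studied the issue for PWA systems, where relevance has a precise meaning: the data should be in the right mode at each step of the horizon. After analyzing the elastic net and the group Lasso, they concluded that regularization alone is probably not enough. This leaves open whether the obstacle lies in the regularizer, in the data, or in convexity itself.

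Inverse parametric optimization shows that continuous PWA maps are solution maps of convex programs [11]–[13]. There, however, the constraints of the program can be chosen freely. In DeePC they are fixed by the data, and coherence restricts the support of the solution.

*Contribution.* Under the assumptions in the abstract, we show that the obstacle lies in the data.

- A coherent convex regularizer exists exactly when the data span every face of the polyhedral complex formed by the mode sequences (Theorem 1). In particular, some data must lie on the switching boundaries.
- The resulting lower bound on the number of columns is attained exactly by a weighted Lasso (Theorem 2). Shrinkage can thus be coherent across arbitrary switches.
- For a scalar nonlinearity with a freely assignable argument, the minimum jumps from linear to exponential at three modes (Corollary 1). Mixed-integer column selection does not remove the jump (Proposition 2).
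- For scalar Hammerstein systems with bounded data, weighted 1-norm and 2-norm predictors face the same jump when only approximate accuracy is required (Theorem 3).

Our constructions adapt two known ideas: difference-of-convex decompositions [12] and convex liftings [13], [14]. To our knowledge, the rank condition, the exact counts and the lower bounds are new.

*Outline.* Section II sets up the problem. Section III characterizes the data that permit coherence, and Section IV counts them. Section V replaces coherence with accuracy. An example and conclusions follow, and the proofs are in the Appendix.

*Notation.* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for a vector of ones, $\mathbf e_j$ for a unit vector, $\mathrm{col}$ for vertical stacking and $\dagger$ for the pseudoinverse. Unmarked norms are Euclidean or spectral, and $\|v\|_Q^2=v^\top Qv$.

## II. Setting & Goal

Consider a PWA system in input-output form, with $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$ and lag $\rho$:

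$$y_t=F(\varphi_t),\qquad \varphi_t=\mathrm{col}(y_{[t-\rho,t-1]},u_{[t-\rho,t]}).\tag{1}$$

The map $F$ equals an affine map $F_i$ on the region $P_i$, for $i\in[S]$. We assume the following throughout.

**Assumption 1 (Continuity & max-affine partition).** $F$ is continuous. Moreover, $P_i=\{\varphi:\chi_i(\varphi)=\chi(\varphi)\}$, where the $\chi_i$ are affine and $\chi=\max_i\chi_i$.

Voronoi partitions and hyperplane arrangements have this form. The regions are closed, so a boundary sample belongs to all adjacent modes.

Fix a horizon $L$. A *query* is a vector $x=\mathrm{col}(z_{\rm ini},u)\in\mathbb R^d$, where $z_{\rm ini}$ holds the $\rho$ past inputs and outputs, $u=u_{[0,L-1]}$, and $d=\rho(n_u+n_y)+n_uL$. The past samples are treated as free initial conditions. A query determines the regressors $\varphi_t(x)$ and the response $\Phi(x)=y_{[0,L-1]}$. The *cell* of a mode sequence $s\in[S]^L$ is

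$$C_s=\{x:\varphi_t(x)\in P_{s_t},\ t=0,\dots,L-1\}.$$

The data are $N$ noise-free windows $(x^j,y^j)$ with $y^j=\Phi(x^j)$. They form the columns of $X=\mathrm{col}(Z_P,U_F)$ and $Y_F$. This covers Hankel, Page and Mosaic matrices of trajectories, so a lower bound on $N$ also bounds the total experiment length.

A *selector* is a vector $g\in\mathbb R^N$ with $\mathbf 1^\top g=1$. It is *supported in* a set if that set contains every $x^j$ with $g_j\ne0$. The DeePC problem is

$$\begin{aligned}\min_g\ \ &\|Y_Fg-y^{\rm o}\|_Q^2+\|U_Fg-u^{\rm o}\|_R^2+\lambda r(g)\\ \text{s.t.}\ \ &Z_Pg=z_{\rm ini},\quad \mathbf 1^\top g=1,\quad U_Fg\in\mathcal U,\end{aligned}\tag{2}$$

with $Q\succeq0$, $R\succ0$, $\lambda>0$ and $z_{\rm ini}\in\mathcal Z$. The *operating set* $\Omega=\mathcal Z\times\mathcal U$ is a compact polytope. We also fix a nonempty bounded set $\mathcal Y^{\rm o}$ of output references.

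A regularizer $r:\mathbb R^N\to\mathbb R$ is *admissible* if it is convex and has bounded sublevel sets on $\mathcal G=\{g:\mathbf 1^\top g=1,\ Xg\in\Omega\}$. All norms and elastic nets qualify. The regularizer may depend on the data and even on the system, but not on $z_{\rm ini}$ or the reference.

**Definition 1 (Coherent selector).** A selector $g$ is *coherent* if it is supported in a cell that contains $Xg$.

**Definition 2 (Coherent scheme).** Scheme (2) *realizes* $x=\mathrm{col}(z_{\rm ini},u)$ if, for this $z_{\rm ini}$ and some reference, it is feasible and all its minimizers are coherent and satisfy $Xg=x$. The scheme is *weakly coherent* if it realizes every $x\in\Omega$. It is *strongly coherent* if, in addition, all minimizers are coherent for all $z_{\rm ini}\in\mathcal Z$, all $u^{\rm o}$ and all $y^{\rm o}\in\mathcal Y^{\rm o}$.

Our goal is to determine which data allow a coherent scheme, and how many columns are needed.

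**Remark 1 (Relation to [1]).** Definition 4 of [1] concerns horizons without a switch. Our Definition 1 formalizes the step-by-step requirement that opens [1, Section IV], and it allows data columns that contain switches. We impose one sum constraint rather than one per mode, since the latter prevents any block of $g$ from vanishing. We also omit output constraints.

## III. Which data allow a convex regularizer to be coherent?

### A. The mode complex

**Lemma 1 (Geometry of the cells).** The nonempty cells are closed polyhedra that cover $\mathbb R^d$, and $\Phi$ is affine on each of them. Two cells that intersect do so in a common face. All nonempty cells have the same lineality space $\mathcal L$.

*Proof.* See Appendix A. ∎

In particular, a coherent selector predicts exactly: $Y_Fg=\Phi(Xg)$.

The nonempty faces of the cells, including the cells themselves, form a polyhedral complex $\Sigma$. It is analogous to the canonical complex of a ReLU network [15]. Every query $x$ lies in the relative interior of exactly one face $E(x)$, which is a face of every cell containing $x$.

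Let $\ell=\dim\mathcal L$. We call the faces of dimension $\ell$ *vertices*. We call the faces of dimension $\ell+1$ that contain only one vertex *rays*. Modulo $\mathcal L$, these are points and half-lines. If $\Sigma$ has $V$ vertices and $W$ rays, set

$$N^\star=(\ell+1)V+W.\tag{3}$$

**Assumption 2 (Large operating set).** The interior of $\Omega$ meets every vertex.

### B. A necessary & sufficient rank condition

Let $X_E$ collect the columns of $X$ that lie in the face $E$. The main step is the following local obstruction.

**Lemma 2 (Convexity forces data onto faces).** Suppose that (2), with an admissible $r$, realizes every point of an open set $O\subseteq\Omega$. Then every face $E\in\Sigma$ that meets $O$ satisfies

$$\operatorname{rank}\begin{bmatrix}X_E\\ \mathbf 1^\top\end{bmatrix}=\dim E+1.\tag{4}$$

*Proof.* See Appendix C. ∎

There is no other obstruction.

**Theorem 1 (Fundamental lemma for coherent convex DeePC).** Under Assumptions 1 and 2, the following are equivalent:

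- **(a)** Some admissible $r$ and some $\lambda>0$ make (2) weakly coherent.
- **(b)** Condition (4) holds for every $E\in\Sigma$.
- **(c)** Some admissible $r$ makes (2) strongly coherent for all sufficiently large $\lambda$.

These conditions imply $N\ge N^\star$.

*Proof.* See Appendix D. ∎

For an affine system, the only face is $\mathbb R^d$. Condition (b) is then the usual rank condition, and $N^\star=d+1$.

**Remark 2 (Random data never suffice).** If each $x^j$ has a density, then almost surely no column lies on a face of dimension below $d$. By Lemma 2, no admissible regularizer then realizes a neighborhood of a point on such a face, however large $N$ is.

### C. The weighted Lasso & its optimality

For parameters $\omega,c_0>0$, consider

$$r(g)=\sum_jc_j|g_j|,\qquad c_j=c_0+h(x^j),\qquad h(x)=\sum_{t=0}^{L-1}\omega^t\chi(\varphi_t(x)).\tag{5}$$

Given these two scalars, the weights are computed from the recorded samples and the partition, without the local models. Let

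$$\mathcal K=\bigcup_s\operatorname{conv}\{x^j:x^j\in C_s\}.$$

**Theorem 2 (Shrinkage attains the bound).** Let Assumption 1 hold.

1. For any data, choose $\omega$ small enough, then $c_0$ large enough, and then $\lambda$ large enough. With the regularizer (5) and any $y^{\rm o}\in\mathcal Y^{\rm o}$, every minimizer of (2) with $Xg\in\mathcal K$ is coherent.
2. There is a data set with exactly $N^\star$ columns for which $\Omega\subseteq\mathcal K$. For this data set, the scheme in part 1 is strongly coherent.

*Proof.* See Appendix E. ∎

Under Assumption 2, the minimal number of columns is therefore exactly $N^\star$, and no admissible regularizer needs fewer than the weighted Lasso. The optimal data are designed. They come from separate experiments, may lie outside $\Omega$, and require knowledge of the faces.

**Remark 3 (Why weights are needed).** The uniform selector $\mathbf 1/N$ minimizes both regularizers of [1] among all selectors. For the elastic net this is clear. For the group Lasso with blocks $g^i$ of size $n_i$, it follows from $\sum_i\sqrt{n_i}\|g^i\|\ge\|g\|_1\ge1$. Suppose the mean column is an allowed query and reference. Then $\mathbf 1/N$ solves (2) for that reference, and it is incoherent unless one cell contains all the data.

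A large $\lambda$ biases the input, and Definition 2 allows the reference to compensate for this. The rank condition remains relevant when no such compensation is allowed. Call a reference *attainable* if $x^{\rm o}=\mathrm{col}(z_{\rm ini},u^{\rm o})\in\Omega$ and $y^{\rm o}=\Phi(x^{\rm o})$. Let $\sigma_R$ be the smallest eigenvalue of $R$.

**Proposition 1 (Coherence & tracking).**

1. Let $r$ be admissible. Suppose that, for every attainable reference, (2) is feasible and all its minimizers are coherent with $\|U_Fg-u^{\rm o}\|\le\delta$. If every vertex contains a point whose closed $\delta$-ball lies in $\operatorname{int}\Omega$, then condition (b) holds.
2. If (b) holds, there are an admissible $r$ and constants $K_1,K_2>0$ with the following property. Whenever $\|Q\|\le K_1\sigma_R$, for every $\lambda>0$ and every attainable reference, all minimizers are coherent and $\|U_Fg-u^{\rm o}\|\le K_2\lambda/\sigma_R$.

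*Proof.* See Appendix F. ∎

## IV. The impact of a third mode

We now evaluate (3) for linear systems with one scalar nonlinearity:

$$y_t=\Theta\varphi_t+\beta f(v_t),\qquad v_t=\nu^\top\varphi_t.\tag{6}$$

Here $f$ is continuous, with breakpoints $b_1<\dots<b_{S-1}$ and $S\ge2$. It equals an affine function $f_i$ on the $i$-th closed interval $I_i$, and consecutive slopes differ. The regions $P_i=\{\varphi:\nu^\top\varphi\in I_i\}$ satisfy Assumption 1 with $\chi(\varphi)=\sum_k|\nu^\top\varphi-b_k|$.

Treating $f(v_t)$ as an external input gives

$$v=Mx+T\mathbf f(v),$$

where $v=v_{[0,L-1]}$, $\mathbf f$ applies $f$ entrywise, and $T$ is strictly lower triangular.

**Assumption 3 (Freely assignable argument).** $\operatorname{rank}M=L$.

This holds for Hammerstein systems, where $v_t=u_t$. It also holds for feedback nonlinearities such as $y_t=f(y_{t-1})+u_{t-1}$.

**Corollary 1 (Exact count).** For (6) under Assumptions 2 and 3, the minimal number of columns of a coherent scheme with an admissible regularizer is

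$$N^\star=(d-L+1)(S-1)^L+2L(S-1)^{L-1}.\tag{7}$$

*Proof.* See Appendix G. ∎

Two modes need $d+L+1$ columns, only $L$ more than an affine system. Three modes need $(d+1)2^L$. The next result separates the cost of convexity from the cost of coherence.

**Proposition 2 (Dropping convexity or coherence).** Consider (6) under Assumptions 2 and 3.

1. Let $N^{\rm sel}$ be the least $N$ for which some data set gives every $x\in\Omega$ a coherent selector, however computed. Then
$$(d+1)\lceil S/2\rceil^L\le N^{\rm sel}\le(d+L+1)\lceil S/2\rceil^L.$$
2. There are at most $d+L+1$ columns and an admissible $r$ with the following properties. Every $x\in\Omega$ is optimal for some reference. For large $\lambda$ and all $y^{\rm o}\in\mathcal Y^{\rm o}$, every minimizer satisfies $Y_Fg=\Phi(Xg)$.

*Proof.* See Appendix G. ∎

Mixed-integer column selection thus lowers the base of the exponential from $S-1$ to $\lceil S/2\rceil$. For $S=3$ it saves no column at all.

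## V. Does approximate accuracy avoid the exponential cost?

The regularizer in Proposition 2.2 encodes the model. We now show that selecting and weighting columns cannot imitate it, even approximately. Consider a scalar Hammerstein system

$$y_t=\theta^\top\varphi_t+f(u_t),\tag{8}$$

with $f$ as in Section IV, and let $\Omega=[-B,B]^d$ with $B>\max_k|b_k|$.

A *weighted predictor* is given by a set $J\subseteq[N]$, weights $c_j>0$ and an exponent $p\in\{1,2\}$. It returns $Y_Fg$, where $g$ solves

$$\min_g\ \sum_{j\in J}c_j|g_j|^p\quad\text{s.t.}\quad Xg=x,\quad\mathbf 1^\top g=1,\quad g_j=0\ \ (j\notin J).\tag{9}$$

For $p=2$, this is the weighted least-squares predictor on the selected columns. The predictor is *$\varepsilon$-accurate for $s$* if, for every $x\in C_s\cap\Omega$, problem (9) is feasible and all its minimizers satisfy $\|Y_Fg-\Phi(x)\|_1\le\varepsilon L$.

**Theorem 3 (Exponential cost of accuracy).** Consider (8) with $S\ge3$. There are $\varepsilon,\eta>0$, depending only on $f$, $\theta$ and $B$, such that the following holds for every $L$. Let all $x^j$ lie in $\Omega$. Suppose that a fraction $\alpha$ of the sequences $s\in[S]^L$ have an $\varepsilon$-accurate weighted predictor, which may depend on $s$. Then

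$$N\ge\alpha\,e^{\eta L}.$$

*Proof.* See Appendix H. ∎

No coherence is assumed, and the columns and weights may be chosen with full knowledge of the system. The threshold $S\ge3$ is sharp. Indeed, the data constructed for Proposition 2.1 can be placed in $\Omega$ and give exact weighted predictors for all $s$. For $S=2$ they have only $d+L+1$ columns.

## VI. Illustrative example

Consider the stable system $y_t=\frac12y_{t-1}+f(u_t)$, with $\rho=1$, $d=L+2$ and $\Omega=[-3,3]^d$. Let $\operatorname{sat}$ denote clipping to $[-1,1]$. The table gives the exact minima, also at the horizon $L=19$ used in [1].

| $f(u)$ | Modes | $N^\star$ | $L=19$ |
|---|---|---|---|
| $u$ | 1 | $L+3$ | 22 |
| $u+\max(u,0)$ | 2 | $2L+3$ | 41 |
| $u+\operatorname{sat}(u)$ | 3 | $(L+3)2^L$ | 11,534,336 |

For two modes, the optimal data are three free responses and the responses to a large positive and a large negative impulse at each time. The weighted Lasso uses at most one of the two impulses at each time. In this way, 41 columns serve all $2^{19}$ mode sequences.

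For three modes, the exponent in Theorem 3 can be made asymptotically sharp. Suppose that the data lie in $\Omega$ and that every $s\in\{1,3\}^L$ has an $\varepsilon$-accurate weighted predictor. Apply inequality (13) of Appendix H with $(q_1,q_2,q_3)=(1,0,-1)$, so that $A=1$ and $\mu=1/6$. For each such $s$, it gives a column $j$ with

$$\sum_{t:\,s_t=1}\big(1+\operatorname{sat}(u_t^j)\big)+\sum_{t:\,s_t=3}\big(1-\operatorname{sat}(u_t^j)\big)\le18\varepsilon L.$$

All terms are nonnegative, and for each $t$ one choice of $s_t$ contributes at least 1. The sequences served by one column therefore lie in a Hamming ball of radius $18\varepsilon L$. With $H_2$ the binary entropy,

$$N\ge2^{(1-H_2(18\varepsilon))L}\qquad\text{for }\varepsilon\le1/36.$$

As $\varepsilon\to0$, this matches the rate $2^L$ that suffices for exact prediction.

## VII. Conclusions

For continuous PWA systems on max-affine partitions, coherence of convex DeePC is decided by one rank condition per face of the mode complex. A weighted Lasso achieves it with the fewest possible columns. For a scalar nonlinearity with a freely assignable argument, coherence is cheap with two modes and exponentially expensive with three.

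The lower bounds concern one selector acting on the whole horizon. They do not apply to predictors that change the selector between steps, such as the masked predictor in [1], and so they give a quantitative reason to pursue such predictors. We have not addressed noise, closed-loop stability, or discontinuous systems such as the numerical example of [1].

## Appendix

### A. Proof of Lemma 1

Let $\varphi_t^s$ and $\Phi^s$ be the affine maps obtained by applying $F_{s_t}$ at each time $t$, regardless of the region. Suppose that $\varphi_\tau(x)\in P_{s_\tau}$ for all $\tau<t$, or that $\varphi^s_\tau(x)\in P_{s_\tau}$ for all $\tau<t$. In either case, induction gives

$$\varphi_\tau(x)=\varphi_\tau^s(x)\quad\text{for all }\tau\le t.\tag{10}$$

Hence $C_s=\{x:\varphi^s_t(x)\in P_{s_t}\ \forall t\}$ is a closed polyhedron, and $\Phi=\Phi^s$ on it. The cells cover $\mathbb R^d$ because the regions cover the regressor space.

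The affine functions $(\chi_{s_t}-\chi_{s'_t})\circ\varphi^s_t$ are nonnegative on $C_s$. Their common zero set in $C_s$ is $C_s\cap C_{s'}$, which is therefore a face of $C_s$ and, by symmetry, of $C_{s'}$.

A nonempty face has the same lineality space as its polyhedron, so intersecting cells share this space. Since $\mathbb R^d$ is connected and the cells are closed and finitely many, all cells share it. ∎

### B. Useful properties of the DeePC problem

Write $H=\mathrm{col}(X,Y_F,\mathbf 1^\top)$ and $w(x)=\mathrm{col}(x,\Phi(x),1)$. If $r$ is admissible, then (2) has a minimizer whenever it is feasible.

**Lemma 3 (Steering & exact penalty).** Let $r$ be admissible.

1. Suppose that some selector satisfies $Xg=x\in\Omega$. For every $y^{\rm o}$, there is a $u^{\rm o}$ such that all minimizers of (2), with the initial condition of $x$, satisfy $Xg=x$.
2. Let $g$ minimize (2), let $x=Xg$, and let $H\bar g=w(x)$. Suppose that, for some $\kappa>0$,
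$$r(g)-r(\bar g)\ge\kappa\|Y_Fg-\Phi(x)\|\quad\text{and}\quad\lambda\kappa>2\|Q(\Phi(x)-y^{\rm o})\|.$$
Then $r(g)=r(\bar g)$.

*Proof.* 1. Let $x=\mathrm{col}(z_{\rm ini},u)$. Let $\hat g$ minimize $\psi(g)=\|Y_Fg-y^{\rm o}\|_Q^2+\lambda r(g)$ among selectors with $Xg=x$. Since $\psi$ is finite and convex, there is a multiplier $a$ such that

$$\psi(g)\ge\psi(\hat g)+a^\top(U_Fg-u)$$

for all selectors with $Z_Pg=z_{\rm ini}$. Take $u^{\rm o}=u+\frac12R^{-1}a$. The cost of any feasible $g$ then exceeds that of $\hat g$ by at least $\|U_Fg-u\|_R^2$.

2. The selector $\bar g$ is feasible and has the same input as $g$. By convexity of the output loss,

$$0\ge\mathrm{cost}(g)-\mathrm{cost}(\bar g)\ge\Big(\lambda-\tfrac2\kappa\|Q(\Phi(x)-y^{\rm o})\|\Big)\big(r(g)-r(\bar g)\big).$$

The first factor is positive and the second is nonnegative, so the second vanishes. ∎

Since $\Phi(\Omega)$ and $\mathcal Y^{\rm o}$ are bounded, for fixed $\kappa$ a single large $\lambda$ meets the condition of part 2 for all $x\in\Omega$ and $y^{\rm o}\in\mathcal Y^{\rm o}$.

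**Lemma 4 (Enforcing a selector map).** Let $\gamma:\Omega\to\mathbb R^N$ be continuous and PWA, with $H\gamma(x)=w(x)$. There are an admissible $r$ and a Lipschitz function $h_0$ such that

$$r(g)=\|g-\gamma(Xg)\|_1+h_0(Xg)\quad\text{on }\mathcal G.$$

With $\kappa=1/(1+\max_j\|y^j\|)$, a minimizer $g$ of (2) equals $\gamma(Xg)$ whenever $\lambda\kappa>2\|Q(\Phi(Xg)-y^{\rm o})\|$.

*Proof.* A continuous PWA function on a polytope is the difference of two maxima of finitely many affine functions [16]. Write $\gamma_j=\gamma_j^+-\gamma_j^-$ in this way, and set

$$r(g)=\sum_j\max\{g_j+2\gamma_j^-(Xg),\ 2\gamma_j^+(Xg)-g_j\}.$$

This function is finite and convex. On $\mathcal G$ it has the stated form with $h_0=\sum_j(\gamma_j^++\gamma_j^-)$, so it is admissible. The last claim is Lemma 3.2 with $\bar g=\gamma(Xg)$. ∎

### C. Proof of Lemma 2

For $x\in O$, let $G(x)$ be the set of minimizers of $r(g)$ subject to $Hg=w(x)$. This is the inner problem considered in [3].

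Take a reference that realizes $x$. All minimizers of (2) are coherent, so they satisfy $Hg=w(x)$. Every point of this affine set is feasible for (2) and has the same tracking loss. Hence $G(x)$ equals the set of minimizers of (2). In particular, it is nonempty, convex and consists of coherent selectors.

*Step 1: limits of minimizers are minimizers.* Let $x_k\to x$ in $O$, with $g^{(k)}\in G(x_k)$ and $g\in G(x)$. The vector $g+H^\dagger(w(x_k)-w(x))$ is feasible for the inner problem at $x_k$, and it tends to $g$. Since $r$ is continuous, $\limsup_kr(g^{(k)})\le r(g)$. The sequence $g^{(k)}$ is therefore bounded, and its limit points lie in $G(x)$.

*Step 2: one cell supports all of $G(x)$.* Choose finitely many elements of $G(x)$ that together use every index used by any element. A generic convex combination of them uses all these indices at once. It lies in $G(x)$, so it is coherent. Hence one cell $C\ni x$ supports every element of $G(x)$.

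*Step 3: some face leads out of $C$.* Let $E=E(x)$, and suppose that $\dim E<d$. We claim that some face $E'\supset E$ of dimension $\dim E+1$ is not contained in $C$.

A polyhedral cone is the sum of its lineality space and its faces of one higher dimension. Thus the tangent cone at $x$ of any cell containing $x$ is generated by the directions of $E$ and the tangent cones of such faces $E'$. If $C$ contained all these faces, its tangent cone would contain those of all cells through $x$. The latter cover $\mathbb R^d$, so $x$ would be interior to $C$. This contradicts $\dim E<d$.

For this $E'$, the set $E'\cap C$ is a proper face of $E'$ that contains its facet $E$. Therefore $E'\cap C=E$.

*Step 4: induction.* We show by downward induction on $\dim E(x)$ that, for every $x\in O$, some element of $G(x)$ is supported in $E(x)$.

If $\dim E(x)=d$, then $C=E(x)$, and Step 2 suffices. Otherwise, take $E'$ from Step 3 and points $x_k\to x$ in $O\cap\operatorname{relint}E'$. By induction, there are $g^{(k)}\in G(x_k)$ supported in $E'$. By Step 1, they have a limit point $g\in G(x)$, which is also supported in $E'$. By Step 2, $g$ is supported in $E'\cap C=E(x)$.

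Finally, let a face $E$ meet $O$. Then $O\cap\operatorname{relint}E$ is nonempty and relatively open in the affine hull of $E$. By Step 4, each of its points is an affine combination of columns of $X_E$. This gives (4). ∎

### D. Proof of Theorem 1

(c)⇒(a) is immediate. For (a)⇒(b), apply Lemma 2 with $O=\operatorname{int}\Omega$. Every face contains a vertex, so it meets $O$ by Assumption 2.

For (b)⇒(c), triangulate the subdivision of $\Omega$ induced by $\Sigma$, so that each simplex lies in a cell. At each node $\xi$ of the triangulation, use (4) to choose a selector $\gamma(\xi)$ supported in $E(\xi)$ with $X\gamma(\xi)=\xi$. Extend $\gamma$ affinely over each simplex.

A cell that contains a simplex contains $E(\xi)$ for each of its nodes. Hence $\gamma(x)$ is coherent and $H\gamma(x)=w(x)$ for all $x\in\Omega$. With the regularizer of Lemma 4 and large $\lambda$, all minimizers for $y^{\rm o}\in\mathcal Y^{\rm o}$ are coherent. By Lemma 3.1, every $x\in\Omega$ is realized.

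For the count, (4) requires $\ell+1$ columns in each vertex. It also requires a column in each ray outside the vertex of that ray, that is, in its relative interior. Relative interiors of distinct faces are disjoint, so $N\ge(\ell+1)V+W$. ∎

### E. Proof of Theorem 2

*Part 1.* The affine function $h^s(x)=\sum_t\omega^t\chi_{s_t}(\varphi^s_t(x))$ equals $h$ on $C_s$. Suppose that $x^j\notin C_s$, and let $t$ be the first time with $\varphi_t(x^j)\notin P_{s_t}$. By (10),

$$h(x^j)-h^s(x^j)=\omega^t(\chi-\chi_{s_t})(\varphi_t(x^j))+O(\omega^{t+1}),$$

and the leading coefficient is positive. There are finitely many pairs $(j,s)$. For small $\omega$, all these differences are therefore at least some $\delta>0$. Now take $c_0>\max_{j,s}|h^s(x^j)|$. The weights are then positive, so $r$ is admissible.

Let $g$ be a minimizer with $x=Xg\in\mathcal K$. There are a sequence $s$ and a selector $\bar g\ge0$ supported in $C_s$ with $X\bar g=x$. Then $x\in C_s$, $H\bar g=w(x)$ and $r(\bar g)=c_0+h^s(x)$. Put $m(g)=\sum_{j:\,x^j\notin C_s}|g_j|$. We have

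$$r(g)\ge\sum_j\big(c_0+h^s(x^j)\big)|g_j|+\delta m(g)\ge r(\bar g)+\delta m(g).\tag{11}$$

Moreover,

$$Y_Fg-\Phi(x)=\sum_{j:\,x^j\notin C_s}g_j\big(y^j-\Phi^s(x^j)\big).$$

Thus Lemma 3.2 applies for large $\lambda$, with $\kappa=\delta/(1+\max_{j,s}\|y^j-\Phi^s(x^j)\|)$. It gives $r(g)=r(\bar g)$. By (11), $m(g)=0$, so $g$ is coherent.

*Part 2.* Intersect $\Sigma$ with $\mathcal L^\perp$. Each cell $C$ becomes a pointed polyhedron $C^0$, each vertex a point $\xi$, and each ray a half-line $\xi+\mathbb R_{\ge0}e$ with $\|e\|=1$.

Choose $\zeta_0,\dots,\zeta_\ell\in\mathcal L$ whose convex hull contains the centered ball of $\mathcal L$ of radius $2\max_{x\in\Omega}\|x\|$. Record the queries $\xi+\zeta_0,\dots,\xi+\zeta_\ell$ for each vertex and $\xi+2De$ for each ray, with $D>0$ chosen next. This gives $N^\star$ columns.

For each cell, take a linear functional that is positive on the nonzero recession directions of $C^0$. Truncate $C^0$ at a level above its values on the extreme points of $C^0$ and on the projection of $\Omega$. The result is a polytope containing the projection of $C\cap\Omega$. Its extreme points are points $\xi$, or points $\xi+\tau e$ on the half-lines of $C^0$. Choose $D$ larger than all these $\tau$, over all cells.

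Let $x=x^0+\zeta\in C\cap\Omega$, with $x^0\in C^0$ and $\zeta\in\mathcal L$. Then $x^0$ is a convex combination of points $\xi$ and $\xi+2De$ of $C^0$, with total weight $m\ge\frac12$ on the former. Replace each $\xi$ by $\xi+\zeta/m$, which lies in $\operatorname{conv}\{\xi+\zeta_k\}$. This writes $x$ as a convex combination of recorded queries in $C$, so $\Omega\subseteq\mathcal K$. Part 1 and Lemma 3.1 now give strong coherence. ∎

### F. Proof of Proposition 1

*Part 1.* Fix $z_{\rm ini}$. Adding the optimality conditions of (2) for two references gives

$$\|\Delta u\|_R^2+\|\Delta y\|_Q^2\le\|\Delta u^{\rm o}\|_R^2+\|\Delta y^{\rm o}\|_Q^2.$$

Along attainable references, the optimal input $u^\star(u^{\rm o})$ is therefore unique and continuous.

Let $O$ be the open set of queries whose closed $\delta$-ball lies in $\operatorname{int}\Omega$. For $\mathrm{col}(z_{\rm ini},u)\in O$, the map $u^{\rm o}\mapsto u+u^{\rm o}-u^\star(u^{\rm o})$ sends the closed $\delta$-ball around $u$ into itself. By Brouwer's theorem it has a fixed point, at which $u^\star=u$. Thus the scheme realizes every point of $O$. Since $O$ meets every face, Lemma 2 gives (b).

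*Part 2.* Use $\gamma$ and $r$ from Appendix D. Let $K_2,K_\Phi>0$ be Lipschitz constants of $h_0$ and $\Phi$. Let $g$ be a minimizer, with $x=Xg$ and $u=U_Fg$. Comparing its cost with that of $\gamma(x^{\rm o})$ gives

$$\sigma_R\|u-u^{\rm o}\|^2\le\lambda\big(h_0(x^{\rm o})-h_0(x)\big)\le\lambda K_2\|u-u^{\rm o}\|.$$

This is the tracking bound. It implies $2\|Q(\Phi(x)-y^{\rm o})\|\le2K_1K_\Phi K_2\lambda$. For $K_1<\kappa/(2K_\Phi K_2)$, Lemma 4 gives $g=\gamma(x)$, which is coherent. ∎

### G. Proofs of Corollary 1 and Proposition 2

Complete $M$ to an invertible matrix $\mathrm{col}(M,M')$. The map $x\mapsto(v,\zeta)$ with $\zeta=M'x$ is a bijection, with inverse

$$x=\mathrm{col}(M,M')^{-1}\,\mathrm{col}(v-T\mathbf f(v),\zeta).$$

Indeed, $v=Mx+T\mathbf f(v)$ has a unique solution $v$, because $T$ is strictly lower triangular. The map sends $C_s$ affinely onto $\prod_tI_{s_t}\times\mathbb R^{d-L}$, so $\ell=d-L$.

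A vertex fixes every $v_t$ at a breakpoint, so $V=(S-1)^L$. A ray lets one $v_t$ range over $I_1$ or $I_S$ and fixes the others at breakpoints, so $W=2L(S-1)^{L-1}$. Theorems 1 and 2 now give Corollary 1.

*Proposition 2.1.* The $\lceil S/2\rceil^L$ cells with all $s_t$ odd are pairwise disjoint. The interior of each meets $\operatorname{int}\Omega$ and meets no other cell. Each must therefore contain $d+1$ affinely independent columns, which proves the lower bound.

For the upper bound, choose a set $\mathcal B$ of $\lceil S/2\rceil$ breakpoints that contains an endpoint of every interval. For each $b\in\mathcal B^L$, record $\ell+1$ affinely independent queries with $v=b$. Also record $2L$ queries with $v=b\pm\tau\mathbf e_t$, for a small $\tau>0$. This uses $d+L+1$ columns for each $b$, and every cell contains $d+1$ affinely independent ones.

*Proposition 2.2.* The vector $w(x)$ is a linear function of $(x,\mathbf f(v),1)$. These vectors therefore span a space of dimension at most $d+L+1$. Choose a basis among them as the columns of $H$. Apply Lemma 4 to $\gamma(x)=H^\dagger w(x)$, and then Lemma 3.1. ∎

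### H. Proof of Theorem 3

Fix a sequence $s$ that has an $\varepsilon$-accurate weighted predictor. Define residual vectors $e^j\in\mathbb R^L$ by

$$e_t^j=f(u_t^j)-f_{s_t}(u_t^j).$$

The vector $e^j$ is the value at $(x^j,y^j)$ of the affine map $(x,y)\mapsto\big(y_t-\theta^\top\varphi_t-f_{s_t}(u_t)\big)_t$. This map vanishes at $(x,\Phi(x))$ for $x\in C_s$. Its linear part in $y$ has induced 1-norm at most $1+\|\theta\|_1$. Put $\varepsilon'=(1+\|\theta\|_1)\varepsilon$. Every minimizer of (9) at a query in $C_s\cap\Omega$ then satisfies

$$\Big\|\sum_jg_je^j\Big\|_1\le\varepsilon'L.\tag{12}$$

Let $\Delta$ be the least length of the intervals $I_i\cap[-B,B]$, and let $\mu=\Delta/(4B)$. The center $\bar x$ of the box $C_s\cap\Omega$ satisfies $(1-\mu)\bar x+\mu\Omega\subseteq C_s\cap\Omega$.

*Step 1: a witness column.* Let $q_1,\dots,q_S$ be affine functions with $|q_i|\le A$ on $[-B,B]$. We claim that some column $j$ satisfies

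$$\sum_tq_{s_t}(u^j_t)\,e^j_t\le\frac{2A\varepsilon'}{\mu}L.\tag{13}$$

For $p=1$, let $g$ be a minimizer at $\bar x$. Since $\mathbf 1^\top g=1$, some $g_j$ is positive. Linear programming duality gives an affine function $a$ with $|a(x^k)|\le c_k$ and $a(x^k)g_k=c_k|g_k|$ for all $k\in J$.

The selector $g'=(1-\mu)g+\mu\mathbf e_j$ has the same signs as $g$. The same $a$ therefore certifies that $g'$ is optimal at its own query $(1-\mu)\bar x+\mu x^j$, which lies in $C_s\cap\Omega$. Applying (12) to $g$ and $g'$ gives $\|e^j\|_1\le2\varepsilon'L/\mu$, which implies (13).

For $p=2$, let $\pi_j\propto1/c_j$ be a probability vector on $J$, and write $\tilde x=\mathrm{col}(x,1)$. Feasibility on a full-dimensional box makes $\Gamma=\sum_j\pi_j\tilde x^j(\tilde x^j)^\top$ invertible. The minimizer is $g_j(x)=\pi_j(\tilde x^j)^\top\Gamma^{-1}\tilde x$.

The map $\hat e(x)=\sum_jg_j(x)e^j$ is affine. Applying (12) at $\bar x$ and at $(1-\mu)\bar x+\mu x$ gives $\|\hat e(x)\|_1\le2\varepsilon'L/\mu$ for all $x\in\Omega$. The formula for $g(x)$ also gives the normal equations

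$$\sum_j\pi_j\big(e^j-\hat e(x^j)\big)(\tilde x^j)^\top=0.$$

Since $q_{s_t}(u_t)$ is affine in $x$, it follows that

$$\sum_j\pi_j\sum_tq_{s_t}(u_t^j)\,e^j_t=\sum_j\pi_j\sum_tq_{s_t}(u_t^j)\,\hat e_t(x^j)\le\frac{2A\varepsilon'}{\mu}L.$$

Some $j$ therefore satisfies (13).

*Step 2: each column is a witness for few sequences.* Let $\bar f=\frac1S\sum_if_i$, choose $q_i=\bar f-f_i$, and let $A=\max_{i,\,|u|\le B}|q_i(u)|$. Since $\sum_iq_i=0$,

$$\frac1S\sum_iq_i(u)\big(f(u)-f_i(u)\big)=\frac1S\sum_iq_i(u)^2.\tag{14}$$

The right-hand side can vanish only where $f_1=f_2=f_3$. This is impossible, because $f_1=f_2$ only at $b_1$ and $f_2=f_3$ only at $b_2$. Hence (14) has a positive minimum $m$ on $[-B,B]$. Choose $\varepsilon$ so that $2A\varepsilon'/\mu=m/2$.

Now fix $j$ and draw $s$ uniformly from $[S]^L$. The terms on the left of (13) are independent, and each has mean at least $m$ by (14). They lie in $[-2A^2,2A^2]$, because $|f-f_i|\le2A$ on $[-B,B]$.

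Hoeffding's inequality [17] states that a sum of $L$ independent variables, each with range of length $c$, falls at least $\tau$ below its mean with probability at most $\exp(-2\tau^2/(Lc^2))$. Thus (13) holds with probability at most $e^{-\eta L}$, where $\eta=m^2/(32A^4)$. By Step 1 and a union bound over the columns, $\alpha\le Ne^{-\eta L}$. ∎
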